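# Onset of the many-body plateau in single-particle quantum chaos

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study free fermions on the $N$ levels of a unitary random matrix ensemble with a regular polynomial potential, a class that includes the Gaussian unitary ensemble (GUE). Liao, Vikram and Galitski argued that the late-time many-body spectral form factor is at most $2^Ne^{(\kappa-N)/4}$, where $\kappa$ is the single-particle form factor, and that it meets its plateau in a step. We determine how far these statements can be improved as $N\to\infty$, in the window where the plateau begins. Over this class of ensembles, the upper bound cannot be lowered at any fixed positive value of $N-\kappa$. There is also a lower bound $2^N(4/3)^{\kappa-N}$, in which $4/3$ is optimal. The step is a thinned Tracy–Widom distribution function for the GUE and a product of its higher-order analogues in general, and its shape damps the many-body level correlations. These results come from an asymptotic formula for the joint density of all $N$ eigenphases of the single-particle evolution, valid uniformly on the torus from this window onward.

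---

The spectral form factor (SFF) is a standard probe of quantum chaos. Its ramp records level repulsion, and its plateau begins when individual levels are resolved. A Fermi gas in a chaotic medium is an unusual case. It has $2^N$ levels, but they are sums of only $N$ random numbers, and its averaged SFF saturates at a time of order $N$.

Liao, Vikram and Galitski [1] and Winer, Jian and Swingle [2] found that such a gas has an exponential ramp. Reference [1] also followed the ramp to its end. By discarding terms in a cumulant expansion, it obtained an upper bound on the many-body SFF for general unitary ensembles. It then replaced the SFF by a step function and deduced a residual level repulsion with islands of attraction. This leaves open whether the bound is sharp, whether there is a lower bound, and when the step approximation fails. Local universality cannot settle these questions, because the averaged SFF is dominated by exponentially rare spectra.

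The closest exact results concern special ensembles. Flynn, Vidmar and Ikeda [3] computed the many-body SFF for the circular unitary ensemble. There, by a theorem of Rains [4], the eigenphases of every power $t\ge N$ are independent and uniform. For the GUE, the single-particle SFF is known through an identity of Brézin and Hikami [5], whose scaling limits were studied by Forrester [6]. Independent phases also underlie recent work on infinite-time averages [7]. In this work, we prove an asymptotic version of Rains' theorem for Hamiltonian evolution, together with the crossover at which it starts to hold, and use it to answer the three questions.

*Model*— Let $\hat h$ be an $N\times N$ Hermitian matrix with density proportional to $e^{-N\operatorname{Tr}V(\hat h)}$, and list its eigenvalues $\varepsilon_1,\dots,\varepsilon_N$ in random order. The Hamiltonian $\hat H=\sum_{ij}\hat f_i^\dagger(h_{ij}-\mu\delta_{ij})\hat f_j$ has $L=2^N$ levels. The many-body and single-particle form factors are

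$$K(t)=\Big\langle\prod_j\big|1+e^{i(\varepsilon_j-\mu)t}\big|^2\Big\rangle,\qquad \kappa(t)=\Big\langle\Big|\sum_je^{i\varepsilon_jt}\Big|^2\Big\rangle .\tag{1}$$

Throughout, $V$ is a fixed real polynomial of positive even degree with positive leading coefficient, and it is *regular* in the sense of [8]. This means that the limiting level density $\rho$ is positive inside its finitely many intervals of support and vanishes like a square root at their ends, and that the equilibrium inequality is strict outside the support. The GUE is $V=x^2/2$. The chemical potential $\mu$ is arbitrary.

Let $x_1,\dots,x_m$ be the points where $\rho$ attains its maximum $\rho_*$. Near them, write $\rho(x)=\rho_*-b_i(x-x_i)^{2k_i}+\cdots$ with $b_i>0$. Put

$$t_*=2\pi\rho_*N,\qquad \tau_i=(2\pi b_iN)^{1/(2k_i+1)},\qquad s_i=\frac{t-t_*}{\tau_i},\tag{2}$$

and let $\tau_-$ and $\tau_+$ be the smallest and largest $\tau_i$. For the GUE, $m=k_1=1$, $t_*=2N$ and $\tau_1=(N/4)^{1/3}$. By *late times* we mean all $t\ge t_*-C_0\tau_-$, where $C_0$ is an arbitrary fixed constant.

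Let $\Gamma_k$ be the contour that comes in along $\arg u=\pi-\alpha_k$, follows the unit circle through $u=i$, and leaves along $\arg u=\alpha_k$, where $\alpha_k=\pi/(4k+2)$. Define

$$\mathrm{Ai}_k(x)=\frac1{2\pi}\int_{\Gamma_k}\exp\Big[i\Big(xu+\frac{u^{2k+1}}{2k+1}\Big)\Big]du .$$

Let $H_{k,s}$ be the operator on $L^2(0,\infty)$ with kernel $\mathrm{Ai}_k(x+y+s)$. For $0\le\gamma\le1$, set

$$F_k(s;\gamma)=\det\big(1-\gamma H_{k,s}^2\big),\qquad \mathcal F(t;\gamma)=\prod_{i=1}^mF_{k_i}(s_i;\gamma).\tag{3}$$

For $\gamma>0$ these are distribution functions. The function $F_1(s;1)$ is the Tracy–Widom law [9], and $F_1(s;\gamma)$ is its thinned version [10]. The cases $k>1$ arose in the momentum statistics of trapped fermions [11,12].

*Results*— Let $D_t(\theta)$ be the joint density of the phases $\theta_j=\varepsilon_jt \bmod 2\pi$, relative to the uniform probability measure on the torus. Write $\zeta(\theta)=N^{-1}\sum_je^{i\theta_j}$. All limits are taken as $N\to\infty$.

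**Theorem 1.** *Uniformly over late times and over all $\theta\in[0,2\pi)^N$,*

$$D_t(\theta)=\mathcal F\big(t;|\zeta(\theta)|^2\big)+o(1).\tag{4}$$

*For $t\ge t_*$, moreover, $\sup_\theta|D_t(\theta)-1|\le Ce^{-c(t-t_*)/\tau_+}$, where $C,c>0$ depend only on $V$.*

Because (4) is uniform, it also applies to observables dominated by rare configurations.

**Corollary 2.** *Uniformly over late times, each of the following averages, divided by its value for independent uniform phases, equals $\mathcal F(t;\gamma)+o(1)$.*

| Average | $\gamma$ |
|---|---|
| The SFF $K(t)$ | $1/4$ |
| $\langle\lvert\operatorname{Tr}e^{-i\hat Ht}\rvert^{2q}\rangle$, for a fixed integer $q\ge1$ | $q^2/(q+1)^2$ |
| The SFF of $n$ fermions, with $n/N\to\nu$ | $\nu(1-\nu)$ |
| The SFF of $n$ bosons, with $n/(n+N)\to\lambda$ | $\lambda$ |

In particular, for the model of Ref. [1],

$$K\big(2N+s(N/4)^{1/3}\big)/L\longrightarrow F_1(s;1/4).\tag{5}$$

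For $n\gg N$ bosons on GUE levels, the limit is the Tracy–Widom distribution itself.

The next theorem proves the bound of Ref. [1] at late times and shows how far it can be improved.

**Theorem 3.**

*(a) Uniformly over late times,*

$$(4/3)^{\kappa(t)-N}-o(1)\ \le\ K(t)/L\ \le\ e^{(\kappa(t)-N)/4}+o(1).\tag{6}$$

*(b) For every $x>0$ and $\eta>0$, there are a regular polynomial $V$ and late times $t_N$ such that $N-\kappa(t_N)\to x$ and $\lim K(t_N)/L\ge e^{-x/4}-\eta$.*

*(c) Part (a) fails, already for the GUE, if $4/3$ is replaced by a smaller positive number.*

*Details of calculation*— Let $\Psi(x)$ be the column of the first $N$ orthonormal functions $p_j(x)e^{-NV(x)/2}$, where the $p_j$ are the orthogonal polynomials of the ensemble. The central object is the matrix

$$A(t)=\int\Psi(x)\Psi(x)^Te^{itx}\,dx .\tag{7}$$

Just above the real axis, $\Psi\Psi^T$ grows like $e^{2\pi N\rho(x)\operatorname{Im}z}$, while $e^{itz}$ decays like $e^{-t\operatorname{Im}z}$. At late times we can therefore lift the contour, and only small neighborhoods of the maxima of $\rho$ contribute. This shows that $A(t)$ has bounded trace norm, that $A(t)^2$ is negligible, and that the singular values of $A(t)$ approach those of the operators $H_{k_i,s_i}$.

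The density $D_t$ is a mixed discriminant of $N$ matrices, each within bounded trace norm of the identity. Such a mixed discriminant differs from the determinant of the average matrix by $O(1/N)$. This gives

$$D_t(\theta)=\det\big[1+\bar\zeta A(t)+\zeta A(t)^*\big]+o(1),\tag{8}$$

and (4) follows. Complete proofs are in the Supplemental Material.

The constant in the bound of Ref. [1] now has a simple meaning. The weight $\prod_j[1+\cos(\theta_j-\mu t)]$ concentrates on configurations with $|\zeta|=1/2$, and $1/4$ is the square of this number.

*Discussion*— To obtain level statistics we also need earlier times. Fix any $T_0\to\infty$ with $T_0=o(N)$. Times below $T_0$ contain the initial slope of the SFF, which gives the smooth background of the many-body two-level function. After this background is removed, the correlation at separation $S$ is

$$\Delta R_2(S)=\frac1\pi\int_0^\infty\big[K(t)\mathbf 1_{t\ge T_0}-L\big]\cos(St)\,dt .$$

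**Theorem 4.** *Uniformly in $t\ge T_0$, $K(t)/L=\mathcal F(t;1/4)+o(1)$. If $T$ is a random variable with distribution function $\mathcal F(\,\cdot\,;1/4)$, then uniformly in $S$,*

$$\Delta R_2(S)=-\frac{L}{\pi S}\,\mathbb E\sin(ST)+o(L\tau_+).\tag{9}$$

The step approximation of Ref. [1] replaces $T$ by a constant. For the GUE,

$$\mathbb E\sin(ST)=\operatorname{Im}\big[e^{2iNS}\varphi(\tau_1S)\big],$$

where $\varphi$ is the characteristic function of $F_1(\cdot\,;1/4)$. The repulsion and attraction predicted there are thus correct for $S\ll N^{-1/3}$, that is, for the first $o(N^{2/3})$ islands. For $S$ of order $N^{-1/3}$ the amplitude is reduced by the factor $|\varphi(\tau_1S)|<1$, which no position of the step can reproduce.

This damping scale depends on the ensemble. Section IV of the supplement constructs, for every $k$, a potential for which it is $N^{-1/(2k+1)}$. That section also shows that, on the left side of the GUE window, the exponent of the late-time formula $K_3$ in Ref. [1] must be multiplied by $4\ln(4/3)\approx1.15$.

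We do not claim (6) in relative terms deep in the ramp, where we prove only the weaker bound (S15). Hard edges, non-polynomial potentials and other symmetry classes are not treated.

---

# Supplemental Material

Section I analyzes $A(t)$ at late times. Section II proves Theorem 1 and Corollary 2. Section III treats earlier times and proves Theorem 4. Section IV constructs examples and proves Theorem 3.

The positive constants $c,C$ may depend on $V$, and on $C_0$ where it appears. The trace norm is $\|\cdot\|_1$. We use three standard facts [13]:

- The degree-$d$ term of the expansion of $\det(1+X)$ is a fixed polynomial in $\operatorname{Tr}X,\dots,\operatorname{Tr}X^d$.
- That term is bounded by $\|X\|_1^d/d!$.
- The determinant is Lipschitz on trace-norm balls, uniformly in the dimension.

## I. Contour approach

### A. Orthogonal polynomials in the complex plane

The entries of $\Psi$ are entire and real on $\mathbb R$. Let $Q(z,w)=\Psi(z)^T\Psi(w)$ be the Christoffel–Darboux kernel, so that $\|\Psi(z)\|^2=Q(z,\bar z)$. The equilibrium conditions say that, for a suitable constant $\ell$, the function

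$$\phi(z)=\int\ln|z-x|\,\rho(x)\,dx-\tfrac12\operatorname{Re}V(z)+\ell$$

vanishes on the support of $\rho$ and is nonpositive on $\mathbb R$. For all $z\in\mathbb C$,

$$\|\Psi(z)\|^2\le CN^3e^{2N\phi(z)}.\tag{S1}$$

This is the usual Bernstein–Walsh argument. Let $f=pe^{-NV/2}$ with $\deg p<N$ and $\|f\|_2=1$. On an interval $I$ of length $1/N$ meeting the support, the weight varies by a bounded factor, and $\sup_I|p|^2\le N^2|I|^{-1}\int_I|p|^2$. Hence $|f|^2\le CN^3$ on the support. Off the support, $\ln|f|-N\phi$ is subharmonic and bounded above at infinity. The maximum principle, followed by a supremum over $f$, gives (S1).

We also use the Riemann–Hilbert asymptotics of Deift, Kriecherbauer, McLaughlin, Venakides and Zhou, in the following form.

**Bulk asymptotics [8].** *Let $V$ be regular, and fix finitely many points where $\rho>0$. On a small disc about each such point $x_0$, put $\Theta(z)=\pi N\int_{x_0}^z\rho$ and $v=(e^{-i(\Theta+\vartheta)},e^{i(\Theta+\vartheta)})^T$, with a suitable real constant $\vartheta$ depending on $N$ and $x_0$. There is an analytic $2\times2$ matrix function $S_N$ on the union of the discs, of determinant one and bounded uniformly in $N$, such that*

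$$Q(z,w)=\frac{\det[S_N(w)v(w),\,S_N(z)v(z)]}{2\pi i\,(z-w)}.$$

Here $S_N$ is their solution after the lenses have been opened, continued from the upper lens through its constant jump on the real axis. It is $1+O(1/N)$ times their bounded outer parametrix.

On slightly smaller discs, Cauchy's estimate gives $S_N(w)^{-1}S_N(z)=1+O(|z-w|)$. So, for $z,w$ in the same disc,

$$Q(z,w)=\frac{\sin(\Theta(z)-\Theta(w))}{\pi(z-w)}+O\big(e^{|\operatorname{Im}\Theta(z)|+|\operatorname{Im}\Theta(w)|}\big).\tag{S2}$$

For $z,w$ in different discs, (S2) holds without the first term.

In the upper half-plane, $\phi$ is the real part of an analytic function whose derivative has boundary values $-i\pi\rho$ on the support. Therefore, in the upper half of each small disc,

$$\operatorname{Im}\Theta(z)=N\phi(z)\ge cN\operatorname{Im}z .\tag{S3}$$

### B. Lifting the contour

Take discs of small radius $\delta$ about $x_1,\dots,x_m$. Write $w=z-x_i$ and $k=k_i$. By (S3),

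$$\pi\rho_*\operatorname{Im}z-\phi(z)=\pi\operatorname{Im}\int_{x_i}^z(\rho_*-\rho).$$

The integral is a real power series in $w$ that begins with $b_iw^{2k+1}/(2k+1)$. We always have $|\operatorname{Im}w^n|\le n|w|^{n-1}\operatorname{Im}w$. In the sectors $0\le\arg w\le\alpha_k$ and $\pi-\alpha_k\le\arg w\le\pi$ we also have $\operatorname{Im}w^{2k+1}\ge|w|^{2k}\operatorname{Im}w$. For small $\delta$, it follows that in these sectors

$$\pi\rho_*\operatorname{Im}z-\phi(z)\ge c|w|^{2k}\operatorname{Im}w .\tag{S4}$$

Choose $R$ so that $\phi(x+iy)\le-cx^2$ for $|x|\ge R$ and $0\le y\le1$. Since $\rho$ is continuous,

$$\partial_y\phi(x+iy)=\int\frac{y\,\rho(x')\,dx'}{(x-x')^2+y^2}+\tfrac12\operatorname{Im}V'(x+iy)\longrightarrow\pi\rho(x)$$

as $y\downarrow0$, uniformly for $|x|\le R$. As $\phi\le0$ on $\mathbb R$, there is a small $y_0>0$ such that

$$\phi(x+iy)\le\pi(\rho_*-c)y\qquad\text{if }0\le y\le y_0\text{ and }\min_i|x-x_i|\ge\delta/2 .\tag{S5}$$

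Move the contour in (7) to the line $\operatorname{Im}z=y_0$. At each $x_i$, cut a notch into it along $x_i+\Gamma_{k_i}/\tau_i$. We take $y_0$ small enough that the notches lie in the discs.

On the horizontal parts, (S4) and (S5) give $\phi(z)-\pi\rho_*y_0\le-c(1+|z|^2)$. By (S1), these parts contribute at most $Ce^{-cN-(t-t_*)y_0}$ in trace norm.

The $i$th notch contributes

$$A_i=e^{itx_i}\int_{\Gamma_{k_i}}a_i(u)a_i(u)^T\,du,\qquad a_i(u)=\tau_i^{-1/2}e^{it(z-x_i)/2}\,\Psi(z),$$

where $z=x_i+u/\tau_i$, and we set $a_i=0$ beyond the ends of the notch. Since $\operatorname{Im}u\ge\sin\alpha_{k_i}$ on $\Gamma_{k_i}$, Eqs. (S2)–(S4) give

$$\|a_i(u)\|^2\le C\exp\big(-s_i\operatorname{Im}u-c|u|^{2k_i+1}\big).\tag{S6}$$

At late times all $s_i\ge-C_0$. Hence

$$\Big\|A(t)-\sum_iA_i\Big\|_1\le Ce^{-cN},\qquad \|A(t)\|_1\le Ce^{-c(t-t_*)_+/\tau_+}.\tag{S7}$$

### C. The limiting operators

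For $u\in\Gamma_k$, define $f_u\in L^2(0,\infty)$ by

$$f_u(r)=(2\pi)^{-1/2}e(u)\,e^{iur},\qquad e(u)=\exp\Big[\frac i2\Big(su+\frac{u^{2k+1}}{2k+1}\Big)\Big].$$

Then

$$H_{k,s}=\int_{\Gamma_k}f_uf_u^T\,du,\qquad f_v^*f_u=\frac{i\,e(u)\overline{e(v)}}{2\pi(u-\bar v)}.\tag{S8}$$

Thus $H_{k,s}$ is trace class and continuous in $s$, and $\|H_{k,s}\|_1\le Ce^{-cs}$ for $s\ge0$. The symmetry $u\mapsto-\bar u$ shows that $\mathrm{Ai}_k$ is real, so $H_{k,s}$ is self-adjoint.

Deforming $\Gamma_k$ to the real line shows that $\mathrm{Ai}_k$ has a Fourier transform of modulus one. The kernel $\mathrm{Ai}_k(x+y+s)$ is therefore unitary on $L^2(\mathbb R)$, and

$$0\le H_{k,s}^2\le1,\qquad \operatorname{Tr}H_{k,s}^2=\int_s^\infty(x-s)\,\mathrm{Ai}_k(x)^2dx .\tag{S9}$$

After a translation, $H_{k,s}^2$ is the restriction to $(s,\infty)$ of a fixed positive kernel, so $F_k(s;\gamma)$ is nondecreasing in $s$. The trace in (S9) grows at least linearly as $s\to-\infty$. For fixed $\gamma>0$ we obtain

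$$F_k(s;\gamma)\le Ce^{-c|s|}\quad(s\le0),\qquad 1-F_k(s;\gamma)\le Ce^{-cs}\quad(s\ge0).\tag{S10}$$

### D. Evaluating the traces

Fix $u$ and $v$, and let $z$ and $w$ be the corresponding points on notch $i$. By (2),

$$t(z-x_i)-2\Theta(z)=s_iu+\frac{u^{2k_i+1}}{2k_i+1}+O(1/\tau_i).$$

By (S3), $\operatorname{Im}\Theta(z)$ and $\operatorname{Im}\Theta(w)$ are at least $cN/\tau_i$. So in (S2) for $Q(z,\bar w)$, the sine equals $\frac i2e^{-i(\Theta(z)-\Theta(\bar w))}(1+o(1))$. Comparing with (S8), for $k=k_i$ and $s=s_i$, gives

$$a_i(v)^*a_i(u)=f_v^*f_u+o(1).$$

In (S2) for $Q(z,w)$, the first term is at most $CNe^{|\operatorname{Im}\Theta(z)-\operatorname{Im}\Theta(w)|}$, and is absorbed by the error term. For different notches only the error term is present. The factors $\tau_i^{-1/2}$ then give

$$a_i(v)^Ta_j(u)=o(1)\ \text{ for all }i,j,\qquad a_i(v)^*a_j(u)=o(1)\ \text{ for }i\ne j .$$

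These limits are uniform over late times, because $t$ enters $a_i(u)$ only through the factor $e^{is_iu/2}$.

The trace of a word in the $A_i$ and $A_i^*$ is an integral of a cyclic product of such scalar products. By (S6), dominated convergence applies. The only words that survive use a single index $i$ and alternate between $A_i$ and $A_i^*$. For them,

$$\operatorname{Tr}(A_i^*A_i)^l=\operatorname{Tr}H_{k_i,s_i}^{2l}+o(1).$$

For $|\zeta|\le1$, compare

$$X=\bar\zeta A(t)+\zeta A(t)^*,\qquad Y=|\zeta|\bigoplus_i\big(H_{k_i,s_i}\oplus(-H_{k_i,s_i})\big).$$

We have shown that $\operatorname{Tr}X^d-\operatorname{Tr}Y^d\to0$ for each $d$. Both trace norms are bounded, so the determinant expansions can be compared term by term. Uniformly in $\zeta$ and over late times,

$$\det\big[1+\bar\zeta A(t)+\zeta A(t)^*\big]=\mathcal F(t;|\zeta|^2)+o(1).\tag{S11}$$

The determinantal two-point function gives $\kappa=N-\operatorname{Tr}A^*A+|\operatorname{Tr}A|^2$. So we also have

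$$N-\kappa(t)=\sum_i\operatorname{Tr}H_{k_i,s_i}^2+o(1).\tag{S12}$$

## II. The joint density of the phases

### A. Mixed discriminants near the identity

For $N\times N$ matrices, define the symmetric multilinear form

$$\mathsf D(G_1,\dots,G_N)=\frac1{N!}\,\partial_{y_1}\cdots\partial_{y_N}\det\Big(\sum_jy_jG_j\Big).$$

**Lemma.** *If $\|B_j\|_1\le\beta$ for all $j$, and $\bar B=N^{-1}\sum_jB_j$, then*

$$\big|\mathsf D(1+B_1,\dots,1+B_N)-\det(1+\bar B)\big|\le\beta^2e^\beta/N .\tag{S13}$$

*Moreover, $|\mathsf D(1+B_1,\dots,1+B_N)-1|\le e^\beta-1$.*

*Proof.* We compare sampling with and without replacement, as in the finite de Finetti theorem [14]. Let

$$\Delta_d(B_1,\dots,B_d)=\partial_{y_1}\cdots\partial_{y_d}\det\Big(1+\sum_{j\le d}y_jB_j\Big)\Big|_{y=0}.$$

For rank-one matrices $B_j=u_jv_j^*$, this equals $\det[v_i^*u_j]$, whose modulus is at most $\prod_j\|u_j\|\|v_j\|$. Multilinearity and the singular value decomposition give $|\Delta_d|\le\prod_j\|B_j\|_1$ in general.

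By homogeneity of the determinant,

$$\mathsf D(B_1,\dots,B_d,1,\dots,1)=\frac{(N-d)!}{N!}\,\Delta_d(B_1,\dots,B_d).$$

Expanding in each argument, we find

$$\mathsf D(1+B_1,\dots,1+B_N)=\sum_{d=0}^N\frac1{d!}\,\mathbb E\,\Delta_d(B_{j_1},\dots,B_{j_d}),$$

where the indices are drawn uniformly without replacement. This proves the second assertion.

With replacement, the same sum is $\det(1+\bar B)$. A repeated index has probability at most $d(d-1)/2N$, so the two expectations differ by at most $d(d-1)\beta^d/N$. Dividing by $d!$ and summing proves (S13). ∎

### B. Proof of Theorem 1

The eigenvalue density is

$$\frac1{N!}\det[\Psi(\varepsilon_1),\dots,\Psi(\varepsilon_N)]^2=\mathsf D\big(\Psi(\varepsilon_1)\Psi(\varepsilon_1)^T,\dots,\Psi(\varepsilon_N)\Psi(\varepsilon_N)^T\big).$$

The image of the matrix measure $\Psi\Psi^Tdx$ under $x\mapsto tx\bmod2\pi$ has Fourier coefficients $A(nt)$, with $A(0)=1$ and $A(-t)=A(t)^*$. By (S7) these are summable in trace norm. The image therefore has the continuous density $1+B(\theta)$ relative to $d\theta/2\pi$, where

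$$B(\theta)=\sum_{n\ne0}A(nt)e^{-in\theta}.$$

By multilinearity,

$$D_t(\theta)=\mathsf D\big(1+B(\theta_1),\dots,1+B(\theta_N)\big).$$

Again by (S7), $\|B(\theta)\|_1\le Ce^{-c(t-t_*)_+/\tau_+}$, and the terms with $|n|\ge2$ contribute at most $Ce^{-cN/\tau_+}$. The lemma gives both the exponential bound in Theorem 1 and Eq. (8). Equation (S11) then gives (4). ∎

### C. Proof of Corollary 2

Let $W\ge0$ be a function on the torus with uniform mean $\overline W>0$. Let $\mathbb E_W$ denote expectation with density $W/\overline W$. Theorem 1 gives

$$\langle W(t\varepsilon)\rangle/\overline W=\mathbb E_W\,\mathcal F(t;|\zeta|^2)+o(1),\tag{S14}$$

with an error independent of $W$. At late times $\mathcal F$ is uniformly Lipschitz in $\gamma$. It therefore suffices to show that $|\zeta|^2\to\gamma$ in probability under $\mathbb E_W$.

For $W=\prod_j|1+e^{i(\theta_j-\mu t)}|^{2q}$, the phases are independent and identically distributed, and

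$$|\mathbb E_We^{i\theta_j}|=\binom{2q}{q+1}\Big/\binom{2q}{q}=\frac q{q+1}.$$

The law of large numbers gives the first two rows of the table.

At fixed particle number, $W=|\sum_{\mathbf n}e^{i\mathbf n\cdot\theta}|^2$, where $\mathbf n$ runs over the allowed occupation vectors. Terms with repeated indices contribute $O(1/N)$ to $|\zeta|^{2l}$, so

$$\mathbb E_W|\zeta|^{2l}=\mathbb E_W\,e^{i(\theta_1+\dots+\theta_l-\theta_{l+1}-\dots-\theta_{2l})}+O(1/N).$$

The expectation on the right is the fraction of occupation vectors that remain allowed when one particle is moved from level $j$ to level $l+j$ for each $j\le l$. For fermions and bosons, respectively, it equals

$$\binom{N-2l}{n-l}\Big/\binom Nn\to[\nu(1-\nu)]^l,\qquad \binom{N+n-l-1}{N-1}\Big/\binom{N+n-1}{N-1}\to\lambda^l .$$

The cases $l=1,2$ give the required convergence. ∎

## III. The SFF before the plateau

We prove that, for large $N$,

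$$K(t)/L\le Ce^{-c(t_*-t)/\tau_-}\qquad(T_0\le t\le t_*).\tag{S15}$$

### A. Reduction to two traces

Put $g(x)=\cos t(x-\mu)$ and $M=\int\Psi\Psi^Tg\,dx$. As in Ref. [1], Andréief's identity gives $K/L=\det(1+M)$. The spectrum of $M$ lies in $[-1,1]$, where $\ln(1+x)\le x-x^2/4$. Hence

$$K/L\le\exp\big(\operatorname{Tr}M-\tfrac14\operatorname{Tr}M^2\big).\tag{S16}$$

Let $y$ lie in a compact subset of $\{\rho>0\}$. The Fejér kernel

$$J_y(x)=\frac{\sin^2[\pi N\rho(y)(x-y)]}{\pi^2(x-y)^2}$$

satisfies $\int J_y\,g\,dx=g(y)\,(N\rho(y)-t/2\pi)_+$. For small $r\ge1/N$, put $\Lambda=\sup_{|x-y|\le r}|\rho'(x)|$. We claim that

$$\int_{\mathbb R}\big|Q(x,y)^2-J_y(x)\big|\,dx\le C\big(r^{-1}+N\Lambda r+\ln N\big).\tag{S17}$$

For $|x-y|\le r$, Eq. (S2) and Taylor's formula bound the integrand by $CN\Lambda+C\min(N,|x-y|^{-1})$. Outside this interval, $J_y$ has mass $O(1/r)$. Both functions are nonnegative, and their total masses, $Q(y,y)=N\rho(y)+O(1)$ and $N\rho(y)$, differ by $O(1)$. This bounds the outside mass of $Q^2$ as well, and proves (S17).

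### B. Times well below $t_*$

Fix a small $\eta>0$, and let $T_0\le t\le(1-\eta)t_*$. By (S2) and Scheffé's lemma, $Q(y,y)/N\to\rho(y)$ in $L^1$. The Riemann–Lebesgue lemma then gives $\operatorname{Tr}M=o(N)$.

Apply (S17) with $r=N^{-1/2}$ on compact subsets of $\{\rho>0\}$. Elsewhere use $\int Q(x,y)^2dx=Q(y,y)$. This gives

$$\operatorname{Tr}M^2=\int g(y)^2\big(N\rho(y)-t/2\pi\big)_+dy+o(N)\ge cN .$$

By (S16), $K/L\le e^{-cN}$, which implies (S15) in this range.

### C. Times close to $t_*$

Let $(1-\eta)t_*\le t\le t_*$, with $\eta$ small compared with $c/\rho_*$ in (S5).

We first show that $\operatorname{Tr}M=O(1)$. In $\operatorname{Tr}A=\int Q(z,z)e^{itz}dz$, use the line $\operatorname{Im}z=y_0$, but drop vertically to the real axis over each interval $|x-x_i|\le\delta/2$. The raised parts are exponentially small, by (S1), (S5) and the choice of $R$.

On each three-sided detour, $Q(z,z)=N\rho(z)+O(e^{2N\phi(z)})$ and $2N\phi(z)\le t\operatorname{Im}z$. The error term therefore contributes $O(1)$. The term $N\rho(z)e^{itz}$ is analytic in the disc, so its integral can be moved back to height $y_0$, where it is exponentially small. Thus $|\operatorname{Tr}M|\le|\operatorname{Tr}A|\le C$.

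To bound $\operatorname{Tr}M^2$ from below, choose $i$ with $\tau_i=\tau_-$ and write $\tau$ for this number. Put

$$\chi(x)=(1-\tau|x-x_i|)_+,\qquad M'=\int\Psi\Psi^Tg\chi\,dx .$$

For $y$ in the support of $\chi$, take $r=1/\tau$ in (S17). Then $N\Lambda r=O(\tau)$, so the right side of (S17) is $O(\tau)$. Also $N\rho(y)=N\rho_*+O(\tau)$. For $p=1,2$ we obtain

$$\iint Q(x,y)^2g(x)g(y)\chi(y)^p\,dx\,dy=\frac{t_*-t}{2\pi}\int g^2\chi^p+O(1).$$

The case $p=1$ is $\operatorname{Tr}MM'$. The case $p=2$ differs from $\operatorname{Tr}M'^2$ by at most

$$\tfrac12\iint Q(x,y)^2\big(\chi(x)-\chi(y)\big)^2dx\,dy .$$

This is $O(1)$, by (S17) and the bound $\int J_y(x)\min(1,\tau^2(x-y)^2)\,dx=O(\tau)$.

Now use $\operatorname{Tr}(M-M')^2\ge0$, $\chi^2\le\chi$ and $t\gg\tau$:

$$\operatorname{Tr}M^2\ge2\operatorname{Tr}MM'-\operatorname{Tr}M'^2\ge\frac{t_*-t}{2\pi}\int g^2\chi-C\ge c\,\frac{t_*-t}{\tau}-C .$$

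With (S16), this completes the proof of (S15).

### D. Proof of Theorem 4

For $T_0\le t\le t_*-C_0\tau_-$, both $K/L$ and $\mathcal F(t;1/4)$ are at most $Ce^{-cC_0}$, by (S15) and (S10). These constants do not depend on $C_0$. At later times Corollary 2 applies. Letting $N\to\infty$ and then $C_0\to\infty$ proves the first assertion.

By (S10), (S15) and the exponential bound in Theorem 1, the function

$$\big|\mathbf 1_{t\ge T_0}K(t)/L-\mathcal F(t;1/4)\big|$$

is at most $Ce^{-c|t-t_*|/\tau_+}$ for all $t\ge0$. It tends to zero uniformly, so its integral is $o(\tau_+)$. Finally,

$$\int_0^\infty\big[\mathcal F(t;1/4)-1\big]\cos(St)\,dt=-\frac{\mathbb E\sin(S\max(T,0))}{S}.$$

Replacing $\max(T,0)$ by $T$ costs at most $\mathbb E\max(-T,0)$, which is $o(1)$ by (S10). This proves (9). ∎

## IV. Examples and optimality

### A. Prescribing the maxima

Let $p$ be a real polynomial that is nonnegative on $\mathbb R$ and positive on $[-2,2]$. Normalize it so that $\rho(x)=p(x)\sqrt{4-x^2}/2\pi$ is a probability density on $[-2,2]$. Let $V'$ be the polynomial part of $p(z)\sqrt{z^2-4}$ at infinity. Then

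$$V'(z)-p(z)\sqrt{z^2-4}=2\int\frac{\rho(x)\,dx}{z-x},$$

because both sides are bounded, vanish at infinity and have the same jump across $[-2,2]$. It follows that $\phi$ is constant on $[-2,2]$ and decreases strictly as $|x|$ increases beyond $2$. So $V$ is a regular polynomial of even degree with positive leading coefficient, and its level density is $\rho$. We use two families.

*One maximum of any order.* Take $p$ proportional to the Taylor polynomial of degree $2k-2$ of $(1-x^2/4)^{-1/2}$. All coefficients of this series in $x^2$ are positive. Hence $\rho$ has a unique maximum, at $0$, of order $2k$. The onset has width of order $N^{1/(2k+1)}$ and shape $F_k(s;1/4)$.

*Many equal maxima.* Choose a smooth $f>0$ on $[-2,2]$ such that $f^2\sqrt{4-x^2}$ attains its maximum at exactly $m$ points, with the same negative second derivative at each. By Weierstrass approximation and Hermite interpolation, there is a polynomial $q$, arbitrarily close to $f$ in $C^2$, that agrees with $f$ to second order at these points. Take $p\propto q^2$. For a close enough approximation, $\rho$ has exactly these $m$ maxima, with $k_i=1$ and equal $b_i$.

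### B. Proof of Theorem 3

(a) Let $\lambda_j\in[0,1]$ be the eigenvalues of $\bigoplus_iH_{k_i,s_i}^2$. By Corollary 2 and (S12),

$$K/L=\prod_j(1-\lambda_j/4)+o(1),\qquad N-\kappa=\sum_j\lambda_j+o(1).$$

Equation (6) follows from $(3/4)^\lambda\le1-\lambda/4\le e^{-\lambda/4}$ on $[0,1]$.

(b) Use the second family with $m>x$. By (S9), $\operatorname{Tr}H_{1,s}^2$ runs continuously from $\infty$ to $0$ as $s$ increases. Choose $s$ with $\operatorname{Tr}H_{1,s}^2=x/m$, and put $t_N=t_*+s\tau_1$. Then $N-\kappa(t_N)\to x$ and

$$K(t_N)/L\to F_1(s;1/4)^m\ge\Big(1-\frac{x}{4m}\Big)^m .$$

For large $m$, this exceeds $e^{-x/4}-\eta$.

(c) The traces $\operatorname{Tr}H_{1,s}^2$ and $\operatorname{Tr}(H_{1,s}^2-H_{1,s}^4)$ are the mean and variance of the number of points of the Airy process in $(s,\infty)$. As $s\to-\infty$, the mean is asymptotic to $\frac2{3\pi}|s|^{3/2}$ and the variance is $O(\ln|s|)$ [15]. Since $|\ln(1-\lambda/4)+\lambda\ln(4/3)|\le C\lambda(1-\lambda)$ on $[0,1]$,

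$$\ln F_1(s;1/4)=-\ln(4/3)\operatorname{Tr}H_{1,s}^2+O(\ln|s|).\tag{S18}$$

By (5) and (S12), any base smaller than $4/3$ therefore violates the lower bound at a sufficiently negative fixed $s$. ∎

In the variable $s$, the formula $K_3$ of Ref. [1] has exponent $-|s|^{3/2}/6\pi$. Equation (S18) gives $-\frac{2}{3\pi}\ln(4/3)\,|s|^{3/2}$ to leading order as $s\to-\infty$. The ratio is the factor $4\ln(4/3)$ quoted in the Discussion.

## References

[1] Y. Liao, A. Vikram and V. Galitski, Phys. Rev. Lett. **125**, 250601 (2020); arXiv:2005.08991.

[2] M. Winer, S.-K. Jian and B. Swingle, Phys. Rev. Lett. **125**, 250602 (2020).

[3] M. O. Flynn, L. Vidmar and T. N. Ikeda, arXiv:2410.07306; T. N. Ikeda, L. Vidmar and M. O. Flynn, Phys. Rev. B **111**, 144312 (2025).

[4] E. M. Rains, Probab. Theory Relat. Fields **107**, 219 (1997); **125**, 522 (2003).

[5] E. Brézin and S. Hikami, Phys. Rev. E **55**, 4067 (1997).

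[6] P. J. Forrester, J. Stat. Phys. **183**, 33 (2021).

[7] O. Martin, S. N. Majumdar and L. Foini, arXiv:2610.41393.

[8] P. Deift, T. Kriecherbauer, K. T.-R. McLaughlin, S. Venakides and X. Zhou, Commun. Pure Appl. Math. **52**, 1335 (1999).

[9] C. A. Tracy and H. Widom, Commun. Math. Phys. **159**, 151 (1994).

[10] O. Bohigas, J. X. de Carvalho and M. P. Pato, Phys. Rev. E **79**, 031117 (2009).

[11] P. Le Doussal, S. N. Majumdar and G. Schehr, Phys. Rev. Lett. **121**, 030603 (2018).

[12] M. Cafasso, T. Claeys and M. Girotti, Int. Math. Res. Not. **2021**, 2437.

[13] B. Simon, *Trace Ideals and Their Applications*, 2nd ed. (AMS, 2005), Chaps. 3 and 5.

[14] P. Diaconis and D. Freedman, Ann. Probab. **8**, 745 (1980).

[15] A. Soshnikov, J. Stat. Phys. **100**, 491 (2000).
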